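\documentclass{amsart}
\usepackage{amsmath,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
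\newcommand{\cW}{\mathcal{W}}

\title[Shapes attainable by fluid sources]{Shapes attainable by fluid sources in linear poroelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which changes of shape, that is, which normal displacements of the traction-free boundary, a fluid source of unrestricted size can produce in the linear Biot model with constant coefficients and isotropic elasticity. The codimension of the closure of the attainable shapes, which we call the defect, depends only on the body and its clamped part. For a partly clamped polygon the defect is zero, unless the polygon is a gable with slopes of $45^\circ$, in which case it is one. The same holds for convex polyhedra clamped on whole faces and for polyhedra with a face oblique to a clamped one. It fails for a cube clamped on the contact set of a Signorini problem. For a smooth unclamped body in $\R^d$, $d=2,3$, with $b$ cavities, the defect is finite and at least $\max\{0,b-d(d+1)/2\}$. Equality holds generically when all boundary components are topological spheres. Thus no smooth unclamped solid with seven cavities can be given every shape, whereas a generic topological ball with at most six ball-like cavities can.
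\end{abstract}

\maketitle

\section{Introduction}

A porous solid swells where fluid is injected and shrinks where fluid is withdrawn, so fluid sources can serve as actuators in soils, gels and tissues. Khan, Lee and Singh \cite{KLS} study the optimal control problem in which a source is chosen to bring the displacement and the pore pressure close to given targets. One would like to know which targets can be approached at all.

Every final pressure can be approached (Lemma~\ref{lem:dense}). This is false for the displacement, since one scalar source cannot steer a vector field throughout the body. The \emph{shape} of the body, however, is determined to first order by a single scalar function, the normal displacement of the boundary. We therefore ask whether a fluid source can give a poroelastic body any prescribed shape.

\subsection{The model and earlier work}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz domain with outward normal $\bn$. Its boundary has two partitions $\Gamma=\Gamma_d\cup\Gamma_t=\Gamma_p\cup\Gamma_f$, with $|\Gamma_p|>0$. Biot's model \cite{Biot} with control $m$ reads
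\begin{subequations}\label{biot}
\begin{align}
-\dive\bigl(2\mu\epsilon(\bu)+\lambda(\dive\bu)I\bigr)+\alpha\nabla p&=0 &&\text{in }(0,T)\times\Omega,\label{biot1}\\
s_0\dot p+\alpha\dive\dot{\bu}-\dive(\kappa\nabla p)&=-m &&\text{in }(0,T)\times\Omega.\label{biot2}
\end{align}
\end{subequations}
Here $\epsilon(\bu)$ is the symmetric gradient, $\lambda,\mu,\alpha>0$ and $s_0\ge0$ are constants, and $\kappa$ is a constant symmetric positive definite matrix. The displacement vanishes on $\Gamma_d$, the total traction on $\Gamma_t$, the pressure on $\Gamma_p$, and the flux on $\Gamma_f$. The initial state is zero. Other initial data and body forces only translate the set of attainable shapes.

We treat two situations, the first of which is the geometry of \cite{KLS}.
\begin{itemize}
\item[(C)] \textit{Clamped bodies:} $\Omega$ is a polygon or polyhedron, and $\Gamma_d\neq\Gamma$ is closed with nonempty relative interior.
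\item[(F)] \textit{Free bodies:} $\Gamma$ is $C^\infty$ and $\Gamma_d=\emptyset$. Shapes are then considered up to rigid motions.
\end{itemize}

Existence of optimal controls and optimality conditions for Biot's model were obtained by Bociu and Strikwerda \cite{BS}. Discretizations are analyzed in \cite{KLS,GMV,Lee}. Static shape control by thermal and other imposed strains has a long history in engineering \cite{HA,Irschik}.

The closest work we know is Russell's \cite{Russell}. It considers a static plane elastic body actuated by fluid injection and uses the same criterion as ours, there called normal boundary component controllability. It obtains affirmative approximate results by conformal mapping, and exact results for the disk. The criterion and its link with conformal maps are therefore not ours. We know of no earlier classification of clamped bodies, no result in three dimensions, and no obstruction in terms of the number of cavities.

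The obstructions we find are divergence-free solutions of an overdetermined elastic problem. Such solutions play a similar role in the decay of thermoelastic waves \cite{Dafermos}. Proving uniqueness for generic domains is likewise an established method in control theory \cite{LZ}.

\subsection{Primary contributions}
We call the codimension of the closure of the attainable shapes the \emph{defect}. No bound is imposed on the size of the source; Remark~\ref{rem:box} explains what the defect means under box constraints.
\begin{itemize}
\item \textit{Reduction to geometry:} The defect does not depend on the material constants, the flow boundary conditions, the time $T$, or the open set on which the source acts (Theorem~\ref{thm:dual}).
\item \textit{Classification of clamped bodies:} In case (C), the defect is one for gables with slopes of $45^\circ$ and zero otherwise (Theorem~\ref{thm:poly}). This is proved for all polygons and for all polyhedra that are not upright in the sense of Definition~\ref{def:gable}. It also holds for all convex polyhedra clamped on whole faces. Proposition~\ref{prop:cube} shows that it can fail for upright polyhedra.
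\item \textit{A sharp topological obstruction:} In case (F), a body with $b$ cavities has finite defect, at least $\max\{0,b-d(d+1)/2\}$ (Theorem~\ref{thm:index}). Equality holds generically among bodies bounded by topological spheres (Theorem~\ref{thm:generic}).
\item \textit{Exact attainability:} In case (F), every smooth shape that can be approached is attained exactly by a smooth source acting in the whole body (Theorem~\ref{thm:exact}).
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:dual} reduces the question to a static problem. Sections~\ref{sec:poly} and~\ref{sec:free} treat clamped and free bodies. Section~\ref{sec:ex} gives examples showing that the restrictions to non-upright and to generic bodies are needed.

\section{Attainable shapes}\label{sec:dual}

\subsection{Notations}
We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product and set
\begin{gather*}
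\bV=\{\bv\in H^1(\Omega;\R^d):\bv|_{\Gamma_d}=0\},\qquad
\bV_\tau=\{\bv\in\bV:\bv\cdot\bn=0\text{ on }\Gamma\},\\
Q=\{q\in H^1(\Omega):q|_{\Gamma_p}=0\},\\
e(\bv,\bw)=(\epsilon(\bv),\epsilon(\bw)),\qquad
a(\bv,\bw)=2\mu\,e(\bv,\bw)+\lambda(\dive\bv,\dive\bw).
\end{gather*}
Let $\cR$ be the space of rigid motions in $\bV$. It is trivial in case (C) and has dimension $N:=d(d+1)/2$ in case (F). By Korn's inequality, $a$ and $e$ are coercive on $\bV/\cR$.

The space of shapes is $X=\{\bv\cdot\bn:\bv\in\bV\}$, with the norm of $\bV/\bV_\tau$. It embeds densely in $L^2(\Gamma_t)$, and it equals $H^{1/2}(\Gamma)$ in case (F).

\begin{definition}
Fix $T>0$ and a nonempty open set $\omega\subset\Omega$, and let $(\bu_m,p_m)$ solve \eqref{biot}. The attainable shapes and the defect are
\[
\cA=\{(\bu_m(T)+\br)\cdot\bn:\ m\in L^\infty((0,T)\times\omega),\ \br\in\cR\},
\qquad \df\Omega=\dim X/\overline{\cA}.
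\]
\end{definition}

\begin{remark}\label{rem:box}
Differences of controls satisfying $m_a\le m\le m_b$, with $m_a<m_b$ as in \cite{KLS}, span $L^\infty$. Hence $\df\Omega$ is also the codimension of the closed affine hull of the shapes attainable under these constraints.
\end{remark}

\subsection{Reduction to a static problem}
We eliminate the displacement as in \cite{Showalter}. Define $\cU:L^2(\Omega)\to\bV/\cR$ by $a(\cU p,\bv)=\alpha(p,\dive\bv)$ for all $\bv\in\bV$, and put $M=s_0+\alpha\dive\cU$. Then
\[
(Mp,q)=s_0(p,q)+a(\cU p,\cU q).
\]
Since $\dive:\bV\to L^2(\Omega)$ is onto, this is an equivalent inner product on $L^2(\Omega)$. System \eqref{biot} becomes $\bu=\cU p$ together with the well-posed equation
\[
(M\dot p,q)+(\kappa\nabla p,\nabla q)=-(m,q)\qquad\forall q\in Q.
\]
Its generator is self-adjoint for this inner product and has compact resolvent.

\begin{lemma}\label{lem:dense}
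The final pressures $p_m(T)$, $m\in L^\infty((0,T)\times\omega)$, are dense in $L^2(\Omega)$.
\end{lemma}
\begin{proof}
Suppose that $(Mp_m(T),q)=0$ for all $m$. Write $q=\sum q_k$, where the $q_k$ lie in the eigenspaces of the distinct eigenvalues $\sigma_k$. Duhamel's formula gives $\sum \exp(-\sigma_kt)q_k=0$ in $\omega$ for $0<t<T$, and hence for all $t>0$ by analyticity. Letting $t\to\infty$, we find successively that each $q_k$ vanishes in $\omega$.

Taking the divergence of \eqref{biot1} shows that $h_k=(\lambda+2\mu)\dive\cU q_k-\alpha q_k$ is harmonic. The eigenvalue equation is
\[
-\dive(\kappa\nabla q_k)-\sigma_k\Bigl(s_0+\frac{\alpha^2}{\lambda+2\mu}\Bigr)q_k=\frac{\sigma_k\alpha}{\lambda+2\mu}\,h_k .
\]
Thus $q_k$ is real analytic in $\Omega$, and $q_k=0$.
\end{proof}

The obstructions are described by the space
\[
\cW=\{\bw\in\bV:\ \dive\bw=0,\quad e(\bw,\bv)=0\ \ \forall\bv\in\bV_\tau\}.
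\]
Its elements are the harmonic, divergence-free fields that vanish on $\Gamma_d$ and whose traction $\epsilon(\bw)\bn$ is, in the weak sense, normal on $\Gamma_t$.

\begin{theorem}\label{thm:dual}
Assume \textup{(C)} or \textup{(F)}, and let $\bv\in\bV$. Then $\bv\cdot\bn\in\overline{\cA}$ if and only if $e(\bv,\bw)=0$ for all $\bw\in\cW$. Moreover $\df\Omega=\dim\cW/\cR$, so the defect depends only on $\Omega$ and $\Gamma_d$.
\end{theorem}
\begin{proof}
The bounded functionals on $X$ that vanish on $\cR\cdot\bn$ are the maps $\bv\cdot\bn\mapsto a(\bw,\bv)$ with $a(\bw,\bV_\tau)=0$, and $\bw$ is unique modulo $\cR$. Such a functional vanishes on $\cA$ if and only if $\alpha(p_m(T),\dive\bw)=0$ for all $m$. By Lemma~\ref{lem:dense} this means $\dive\bw=0$. For divergence-free $\bw$ we have $a(\bw,\cdot)=2\mu\,e(\bw,\cdot)$, and the theorem follows.
\end{proof}

\subsection{A boundary identity}
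Let $S=\nabla_\Gamma\bn$ be the shape operator, extended by $S\bn=0$. Let $\bw\in H^1(\Omega;\R^d)$, and let $\bv\in\bV_\tau$ vanish near the non-smooth part of $\Gamma$. We use the classical identity (compare \cite[\S3.1.1]{Grisvard})
\begin{equation}\label{id1}
(\nabla\bw,\nabla\bv^{\top})=(\dive\bw,\dive\bv)+\langle\nabla_\Gamma(\bw\cdot\bn)-S\bw,\bv\rangle_\Gamma .
\end{equation}
For smooth $\bw$, it follows by integrating $\partial_i(v_j\partial_jw_i)-\partial_j(v_j\partial_iw_i)$ over $\Omega$. The general case follows by density. If $\bv=\nabla\eta$, where $\eta\in H^2(\Omega)$ and $\partial_n\eta=0$, it becomes
\begin{equation}\label{id2}
e(\bw,\nabla\eta)=(\dive\bw,\Delta\eta)+\langle\nabla_\Gamma(\bw\cdot\bn)-S\bw,\nabla_\Gamma\eta\rangle_\Gamma .
\end{equation}

\section{Clamped polygons and polyhedra}\label{sec:poly}

Assume (C). A \emph{patch} is an open disc (an interval if $d=2$) in the interior of a face that lies either in $\Gamma_d$ or in $\Gamma_t$. We call it clamped or free accordingly. Every face contains a patch because $\Gamma_d$ is closed. Since $\Omega$ is bounded, every nonzero vector is transversal to some patch.

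We choose coordinates so that one clamped patch lies in $\{z=0\}$, where $z=x_d$ is the vertical coordinate. A face is \emph{oblique} if it is neither horizontal nor vertical.

\begin{definition}\label{def:gable}
The body is a \emph{gable} if $\Gamma_d\subset\{z=0\}$ up to a null set, and there is a horizontal unit vector $\be$ such that, almost everywhere on $\Gamma_t$, the normal is parallel to $\be+\be_d$, parallel to $\be-\be_d$, or orthogonal to both.

A polyhedron is \emph{upright} if it has no oblique face and all its clamped patches are horizontal.
\end{definition}

An isosceles right triangle clamped on its hypotenuse is a gable. So is the roof obtained by extruding it.

\begin{lemma}\label{lem:patch}
Let $\bw\in\cW$.
\begin{enumerate}
\item If a clamped patch has normal $\bnu$, then $\bw\cdot\bnu=0$ throughout $\Omega$.
\item The field $\bw$ is smooth up to every free patch. There $\epsilon(\bw)\bn$ is parallel to $\bn$, and $\Delta_\Gamma(\bw\cdot\bn)=0$.
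\end{enumerate}
\end{lemma}
\begin{proof}
(1) The field extends harmonically across the patch by odd reflection. On the patch, $\bw\cdot\bnu=0$ and $\partial_\nu(\bw\cdot\bnu)=\dive\bw=0$. A harmonic function with zero Cauchy data vanishes.

(2) In \eqref{id2} take $\eta$ supported near a point of the patch. This gives $\Delta_\Gamma(\bw\cdot\bn)=0$ in distributions, so the harmonic function $\bw\cdot\bn$ has smooth Dirichlet data. For a constant tangent vector $\bt$, \eqref{id1} shows that $\bw\cdot\bt$ has the smooth Neumann data $-\partial_{\bt}(\bw\cdot\bn)$. Boundary regularity for the Laplacian completes the proof.
\end{proof}

\begin{theorem}\label{thm:poly}
Assume \textup{(C)}. If $d=3$, assume also that the body is not upright. Then $\df\Omega=1$ if the body is a gable, and $\df\Omega=0$ otherwise. For a gable,
\begin{equation}\label{gable}
\overline{\cA}=\Bigl\{g\in X:\int_{\Gamma_+}g=\int_{\Gamma_-}g\Bigr\},
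\end{equation}
where $\Gamma_\pm$ is the part of $\Gamma_t$ on which $\bn$ is parallel to $\be\pm\be_d$.
\end{theorem}
\begin{proof}
Let $0\ne\bw\in\cW$. By Lemma~\ref{lem:patch}, $w_d=0$. In Steps 1--3 we show that $\bw$ is a multiple of a simple shear $z\be$, with $\be$ a horizontal unit vector.

\emph{Step 1: fields of constant direction.} Suppose that $d=2$, or that some clamped patch is not horizontal. By Lemma~\ref{lem:patch}(1), $\bw=f\be$ for a fixed horizontal unit vector $\be$, and $\partial_{\be}f=\dive\bw=0$.

If $d=3$, take a patch with $\bn\cdot\be\neq0$. It is free, since otherwise $f=0$. On it, $2\epsilon(\bw)\bn=(\partial_nf)\be+(\be\cdot\bn)\nabla f$ is parallel to $\bn$. Hence $\partial_{\bt}f=0$ on the patch, where $\bt$ is a unit vector orthogonal to $\be$ and $\bn$. As $\partial_{\bt}f$ is constant in the transversal direction $\be$, it vanishes on an open set, and so in $\Omega$.

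In both dimensions $f$ is therefore locally a harmonic function of one variable, so it is affine. It vanishes on a patch in $\{z=0\}$, so it is a multiple of $z$.

\emph{Step 2: one oblique patch.} We may now assume that $d=3$ and that all clamped patches are horizontal. Since the body is not upright, there is an oblique free patch. Take any such patch, and rotate the horizontal coordinates $(x,y)$ so that its normal is $\bn=(s,0,c)$, with $sc\ne0$. Put $\bt=(c,0,-s)$. Then $\bw\cdot\bn=sw_1$ and $\bw\cdot\bt=cw_1$. By Lemma~\ref{lem:patch}(2), on the patch
\begin{equation}\label{obl}
c\,\partial_nw_1+s\,\partial_{\bt}w_1=0,\qquad \partial_nw_2+s\,\partial_yw_1=0,\qquad \Delta_\Gamma w_1=0 .
\end{equation}
It follows that, on the patch,
\[
\partial_n^2w_1=-\Delta_\Gamma w_1=0,\qquad
\partial_n^3w_1=-\Delta_\Gamma\partial_nw_1=\frac sc\,\partial_{\bt}\Delta_\Gamma w_1=0 .
\]
Hence the harmonic function $(s\partial_x+c\partial_z)^2w_1$ vanishes in $\Omega$.

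Near the clamped patch in $\{z=0\}$, the extension of $w_1$ is odd in $z$. Separating even and odd parts gives
\[
\partial_x\partial_zw_1=0,\qquad (s^2\partial_x^2+c^2\partial_z^2)w_1=0.
\]
Since $w_1=0$ at $z=0$, we get $\partial_xw_1=0$, then $\partial_z^2w_1=0$, and then $\partial_y^2w_1=0$. Therefore, for some constants $A$ and $B$,
\begin{equation}\label{w1}
w_1=z(A+By),\qquad \partial_yw_2=0\qquad\text{in }\Omega .
\end{equation}
In particular, for the normal $\bn$ of any oblique patch, $\bw\cdot\bn$ is $z$ times an affine function of the horizontal variables.

\emph{Step 3: a second patch.} Take a patch whose normal $\bnu$ has $\nu_2\ne0$. It is not horizontal, so it is free. We claim that
\begin{equation}\label{w2}
w_2=z(C+Dx)
\end{equation}
for some constants $C$ and $D$. If the second patch is oblique, this follows from \eqref{w1} and the last sentence of Step 2. If it is vertical, the vertical component of the traction gives
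\begin{equation}\label{vert}
\nu_1(A+By)+\nu_2\,\partial_zw_2=0\qquad\text{on the second patch}.
\end{equation}
This patch is parametrized by $(x,z)$, and $y$ is affine in $x$ on it. Since $\partial_yw_2=0$, we get $\partial_zw_2=C+Dx$ near the patch, and hence in $\Omega$. Integrating from the clamped patch gives \eqref{w2}.

Now insert \eqref{w1} and \eqref{w2} in \eqref{obl}. Differentiating the first equation in $y$ and the second along $\bt$, we obtain
\[
(c^2-s^2)B=0,\qquad (c^2-s^2)D=s^2B .
\]
Thus $B=0$. The first patch was arbitrary, so $\bw\cdot\bn$ is a constant multiple of $z$ for the normal of every oblique patch. If the second patch is oblique, this gives $D=0$. If it is vertical, \eqref{vert} gives $D=0$. Hence $\bw=z(A,C,0)$.

\emph{Step 4: simple shears.} The field $z\be$ lies in $\cW$ if and only if it vanishes almost everywhere on $\Gamma_d$ and $\bn$ is an eigenvector of
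\[
2\epsilon(z\be)=\be\otimes\be_d+\be_d\otimes\be
\]
almost everywhere on $\Gamma_t$. The eigenvectors are $\be\pm\be_d$, with eigenvalues $\pm1$, and the vectors orthogonal to both, with eigenvalue $0$. So the condition says that the body is a gable.

A patch transversal to $\be$ is then oblique and determines $\be$ up to sign, so $\dim\cW=1$. Finally,
\[
2e(z\be,\bv)=\int_{\Gamma_+}\bv\cdot\bn-\int_{\Gamma_-}\bv\cdot\bn,
\]
and Theorem~\ref{thm:dual} gives \eqref{gable}.
\end{proof}

\begin{proposition}\label{prop:upright}
Let $\Omega$ be upright, with $\Gamma_d$ contained in the horizontal faces. Then $\df\Omega$ is at most twice the number of vertical faces. If $\Omega$ is a right prism and $\Gamma_d$ consists of one or both bases, then $\df\Omega=0$.
\end{proposition}
\begin{proof}
The map $\bw\mapsto\bw\cdot\bn$ is injective on $\cW$, because $\bw\in\cW\cap\bV_\tau$ implies $e(\bw,\bw)=0$. Since $w_3=0$, the normal trace vanishes on horizontal faces. On a vertical face, Lemma~\ref{lem:patch}(2) shows that it is harmonic and independent of $z$, so it is affine in the horizontal variable. This gives the bound.

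For a prism, extend $\bw$ by zero across a clamped base. The extension is in $H^1$, so its normal trace on each prolonged lateral face is in $H^{1/2}$ and cannot jump. Hence $\bw\cdot\bn=0$.
\end{proof}

A convex upright polyhedron is a right prism. The dichotomy of Theorem~\ref{thm:poly} therefore holds for every convex polyhedron clamped on a union of faces.

\section{Free bodies with cavities}\label{sec:free}

Assume (F). Let $\Gamma_0$ be the outer component of $\Gamma$, and let $\Gamma_1,\dots,\Gamma_b$ be the boundaries of the cavities.

\subsection{An index argument}
For $g\in H^{1/2}(\Gamma)$, Korn's inequality gives a unique $Eg\in\bV$, orthogonal in $L^2$ to $\cR\cap\bV_\tau$, such that
\[
Eg\cdot\bn=g,\qquad e(Eg,\bv)=0\quad\forall\bv\in\bV_\tau.
\]
Since $(\Delta+\nabla\dive)Eg=0$, the function $\cT g:=\dive Eg$ lies in the space $\cH$ of harmonic functions in $L^2(\Omega)$. Moreover,
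\begin{equation}\label{WT}
\cW=E(\ker\cT)\oplus(\cR\cap\bV_\tau).
\end{equation}

\begin{theorem}\label{thm:index}
Assume \textup{(F)}. The operator $\cT:H^{1/2}(\Gamma)\to\cH$ is Fredholm of index zero, and
\[
\max\{0,\,b-N\}\le\df\Omega<\infty,\qquad N=\tfrac12d(d+1).
\]
\end{theorem}
\begin{proof}
Define $\partial_n:\cH\to H^{-3/2}(\Gamma)$ by
\[
\langle\partial_nh,\eta\rangle_\Gamma=-(h,\Delta\eta)\qquad\text{for }\eta\in H^2(\Omega),\ \partial_n\eta=0.
\]
This is well defined because $h$ is orthogonal to $\Delta H^2_0(\Omega)$. The functions $\Delta\eta$ fill the mean-zero subspace of $L^2(\Omega)$, so the kernel of $\partial_n$ consists of the constants. If $\langle\xi,1\rangle_\Gamma=0$, then $\Delta\eta\mapsto-\langle\xi,\eta\rangle_\Gamma$ is a bounded functional on that subspace. A function $h$ representing it is harmonic and satisfies $\partial_nh=\xi$. So the range of $\partial_n$ is $\{\xi:\langle\xi,1\rangle_\Gamma=0\}$, and $\partial_n$ is Fredholm of index zero.

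Apply \eqref{id2} to $\bw=Eg$. The left side vanishes, and we obtain
\begin{equation}\label{key}
\partial_n\cT g=-\Delta_\Gamma g+\dive_\Gamma(S\,Eg).
\end{equation}
The operator $\Delta_\Gamma:H^{1/2}(\Gamma)\to H^{-3/2}(\Gamma)$ is Fredholm of index zero. The last term is bounded into $H^{-1/2}(\Gamma)$, and hence compact into $H^{-3/2}(\Gamma)$. Thus $\partial_n\cT$ is Fredholm of index zero, and so is $\cT$.

The right side of \eqref{key} is a surface divergence, so $\langle\partial_n\cT g,1_{\Gamma_j}\rangle_\Gamma=0$ on \emph{each} component. By the description of the range of $\partial_n$, the functionals $h\mapsto\langle\partial_nh,1_{\Gamma_j}\rangle_\Gamma$, $1\le j\le b$, are linearly independent on $\cH$. Therefore
\[
\dim\ker\cT=\operatorname{codim}\operatorname{ran}\cT\ge b.
\]
Now use \eqref{WT} and Theorem~\ref{thm:dual}.
\end{proof}

\subsection{Exact attainability}

\begin{theorem}\label{thm:exact}
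Assume \textup{(F)}, and let $g\in\overline{\cA}\cap C^\infty(\Gamma)$. Then there are $m\in C^\infty([0,T]\times\overline\Omega)$ and $\br\in\cR$ with $(\bu_m(T)+\br)\cdot\bn=g$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:dual}, the functional $g'\mapsto e(Eg,Eg')$ vanishes on $\ker\cT$. Since $\cT$ has closed range, this functional equals $(q,\cT g')$ for some $q\in\cH$. Let $\bu$ solve
\begin{equation}\label{uq}
e(\bu,\bv)=(q,\dive\bv)\qquad\forall\bv\in\bV.
\end{equation}
For $g'=\bu\cdot\bn-g$ we have $e(Eg',Eg')=e(\bu-Eg,Eg')=0$. After subtracting the rigid motion $Eg'$ from $\bu$, we have $\bu\cdot\bn=g$.

Write $q=c+\Delta\eta$, with $c$ constant, $\eta\in H^2(\Omega)$ and $\partial_n\eta=0$. Put $f=\eta|_\Gamma$ and $\bu'=\bu-cx-\nabla\eta$. By \eqref{id2},
\[
\dive\epsilon(\bu')=0,\qquad \bu'\cdot\bn=g-c\,x\cdot\bn,\qquad
\epsilon(\bu')\bn=(\Delta_\Gamma f)\bn+S\nabla_\Gamma f .
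\]
Suppose that $f\in H^{k-1/2}(\Gamma)$ for an integer $k\ge2$; this holds for $k=2$. Elliptic regularity for the problem with prescribed normal displacement and tangential traction gives $\bu'\in H^k$. The normal traction $\Delta_\Gamma f$ then lies in $H^{k-3/2}(\Gamma)$, so $f\in H^{k+1/2}(\Gamma)$. By induction, $f$ and $\bu'$ are smooth.

Replace $\eta$ by any smooth function with the same Cauchy data. By \eqref{id2}, the pair $\bu=\bu'+cx+\nabla\eta$, $q=c+\Delta\eta$ still satisfies \eqref{uq}, and $\bu\cdot\bn=g$. Thus $\bu=\cU p_T$ modulo $\cR$, where
\[
\alpha p_T=2\mu q+\lambda\dive\bu=(\lambda+2\mu)\Delta\eta+(2\mu+d\lambda)c+\lambda\dive\bu' .
\]
Choose $\partial_n^2\eta$ and $\partial_n^3\eta$ on $\Gamma$ so that $p_T$ and $\nabla p_T$ vanish there. Then $(t/T)(\bu,p_T)$ satisfies \eqref{biot1} and all initial and boundary conditions, and \eqref{biot2} defines a smooth $m$.
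\end{proof}

If $m_a<0<m_b$, all sufficiently small multiples of $g$ are therefore attained within the box constraints of \cite{KLS}.

\subsection{Sharpness of the bound}
We need two preliminary results. Let $F:\overline\Omega\to\R^d$ be a smooth embedding. The push-forward $F_*\bv=(DF\,\bv)\circ F^{-1}$ preserves tangency to the boundary. Define $L_F:\bV\to L^2(\Omega)\times\bV_\tau'$ by
\[
L_F\bw=\Bigl(\dive(\bw\circ F^{-1})\circ F,\ \ \bv\mapsto\int_{F(\Omega)}\epsilon(\bw\circ F^{-1}):\epsilon(F_*\bv)\Bigr).
\]

\begin{lemma}\label{lem:L}
The operator $L_F$ has closed range, and its kernel is isomorphic to the finite-dimensional space $\cW(F(\Omega))$. It depends continuously on $F$ in the $C^2$ norm, and real analytically along segments of embeddings.
\end{lemma}
\begin{proof}
After a change of variables, the coefficients are rational in $DF$ and $D^2F$, with powers of $\det DF$ as denominators. This gives the last assertion.

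For the first, we may take $F=\mathrm{id}$ and write $L=L_{\mathrm{id}}$. Let $\bw=Eg+\bv$, where $g=\bw\cdot\bn$ and $\bv\in\bV_\tau$. By Korn's inequality, $\bv$ is within $C\|L\bw\|$ of $\cR\cap\bV_\tau$. Hence $\|\cT g\|\le C\|L\bw\|$, and Theorem~\ref{thm:index} gives $\operatorname{dist}(\bw,\cW)\le C\|L\bw\|$.
\end{proof}

The expansion in the next lemma is the constant-pressure case of Lamb's solution of the Stokes equations \cite{Lamb}.

\begin{lemma}\label{lem:sphere}
A harmonic divergence-free field in a spherical shell centred at $0$ has an expansion
\begin{equation}\label{lamb}
\bw=c\,\frac{x}{|x|^d}+\sum_{l\ge1}(\nabla\Phi_l^++\bt_l^+)+\sum_{l\ge1}(\nabla\Phi_l^-+\bt_l^-).
\end{equation}
Here $\Phi_l^\pm$ and $\bt_l^\pm$ are harmonic and homogeneous, of degree $l$ for the sign $+$ and $2-d-l$ for the sign $-$. The fields $\bt_l^\pm$ are divergence-free and tangent to the spheres $|x|=\mathrm{const}$.

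Suppose also that $\bw\in H^1$ and that $\epsilon(\bw)\bn=\phi\bn$ weakly on a bounding sphere $|x|=R$. Then on that sphere
\begin{gather}
(l-1)\Phi_l^+=(l+d-1)\Phi_l^-,\qquad (l-1)\bt_l^+=(l+d-1)\bt_l^-,\label{refl}\\
R^2\phi=\mathrm{const}+\sum_{l\ge2}(l+d-1)(2l+d-2)\Phi_l^- .\label{phi}
\end{gather}
\end{lemma}
\begin{proof}
Expand $\bw$ into homogeneous harmonic fields $\bw_k$ of degree $k$. Each term is divergence-free, which excludes a constant vector times the fundamental solution. Since $\Delta(x\cdot\bw_k)=2\dive\bw_k=0$, for $k\ne-1$ the function $\Phi=x\cdot\bw_k/(k+1)$ is harmonic, and $\bw_k-\nabla\Phi$ is tangent to spheres. For $k=-1$ and $d=2$, the function $x\cdot\bw_k$ is a constant $c$, and we subtract $cx/|x|^2$ instead. This gives \eqref{lamb}.

We have $2\epsilon(\bw)x=(x\cdot\nabla-1)\bw+\nabla(x\cdot\bw)$. So if $\Phi$ and $\bt$ have degree $k$, then
\[
\epsilon(\nabla\Phi)x=(k-1)\nabla\Phi,\qquad 2\epsilon(\bt)x=(k-1)\bt .
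\]
The first term of \eqref{lamb} has constant normal traction. The weak traction is the distributional limit of the tractions on concentric spheres, so it can be computed term by term. On a sphere, the fields $\bt_l^\pm$ are orthogonal to surface gradients, and terms with different $l$ are orthogonal. The tangential part of the boundary condition thus gives \eqref{refl}. The normal part, combined with \eqref{refl}, gives \eqref{phi}.
\end{proof}

Let $\mathcal B_b$ be the class of smooth bounded domains with $b+1$ boundary components, each diffeomorphic to $\mathbb S^{d-1}$. We give it the topology of $C^\infty$ deformations. For $d=2$ it contains every smooth domain with $b$ holes.

\begin{theorem}\label{thm:generic}
Assume \textup{(F)}. For every $b\ge0$, the equality $\df\Omega=\max\{0,b-N\}$ holds on an open dense subset of $\mathcal B_b$.
\end{theorem}
\begin{proof}
We show that equality holds for a nearly round ellipsoid with small spherical cavities, and then use analyticity.

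\emph{Step 1: the domains.} The $N$ harmonic polynomials $x_i$ and $x_ix_k$, $i<k$, are linearly independent. Put $b'=\min\{b,N\}$. We can therefore choose distinct points $y_1,\dots,y_b$ in the unit ball $B$ such that
\begin{equation}\label{points}
\sum_{j\le b'}c_jP(y_j)=0\ \text{ for all these polynomials }P\quad\Longrightarrow\quad c_1=\dots=c_{b'}=0 .
\end{equation}
Fix $r_0>0$ so that the balls $\overline B(y_j,3r_0)$ are disjoint and contained in $B$. Put $K=\bigcup_j\overline B(y_j,r_0)$, and fix a ball $U$ with closure in $B\setminus K$. For small $\delta>0$ set $a_k=1+k\delta$ and
\[
D_\delta=\Bigl\{x:\sum_k a_kx_k^2<1\Bigr\},\qquad \Omega_\delta=D_\delta\setminus\bigcup_j\overline B(y_j,\delta).
\]
Let $F_\delta$ be the positive diagonal linear map taking $B$ to $D_\delta$.

We claim that $\dim\cW(\Omega_\delta)\le\max\{b,N\}$ for small $\delta$. Suppose this fails along a sequence $\delta\to0$. Write $c_j$ for the coefficient $c$ of \eqref{lamb} at the centre $y_j$. Counting dimensions, we find $\bw_\delta\in\cW(\Omega_\delta)$ such that
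\begin{equation}\label{norm}
\|\bw_\delta\|_{H^1(D_\delta\setminus K)}=1,\qquad \bw_\delta\perp\cR\ \text{ in }L^2(U),\qquad c_j(\bw_\delta)=0\ \text{ for }j>b' .
\end{equation}

\emph{Step 2: compactness.} Expand $\bw_\delta$ in $\delta<|x-y_j|<3r_0$. By \eqref{norm}, the coefficients $c_j(\bw_\delta)$ are bounded, and we may assume that they converge to numbers $c_j$. Also $|\Phi_l^+|+|\bt_l^+|\le C$ on $|x-y_j|=2r_0$, uniformly in $l$ and $\delta$. By \eqref{refl} with $R=\delta$,
\[
|\Phi_l^-|+|\bt_l^-|\le C\Bigl(\frac{\delta}{2r_0}\Bigr)^l\Bigl(\frac{\delta}{|x-y_j|}\Bigr)^{l+d-2}.
\]
Let $\bs_\delta$ be the sum, over all cavities, of the first and last terms of \eqref{lamb}. Then
\[
\bs_\delta\to\bs_0:=\sum_{j\le b'}c_j\frac{x-y_j}{|x-y_j|^d}
\]
uniformly outside $K$, together with all derivatives.

The field $\bv_\delta=\bw_\delta-\bs_\delta$ extends to a harmonic divergence-free field in $D_\delta$. It is bounded in $H^1(D_\delta)$, by \eqref{norm} outside $K$ and by the maximum principle and interior estimates on $K$. For $\bv\in\bV_\tau(D_\delta)$,
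\[
\int_{D_\delta}\epsilon(\bv_\delta):\epsilon(\bv)=-\int_{\partial D_\delta}\epsilon(\bs_\delta)\bn\cdot\bv .
\]
Hence $L_{F_\delta}(\bv_\delta\circ F_\delta)$ converges, and so does $L_{\mathrm{id}}(\bv_\delta\circ F_\delta)$. By Lemma~\ref{lem:L} on $B$, a subsequence of $\bv_\delta\circ F_\delta$ converges strongly in $H^1(B)$ to a harmonic divergence-free field $\bv_0$.

The field $\bw_0=\bv_0+\bs_0$ has norm one in $H^1(B\setminus K)$ and is orthogonal to $\cR$ in $L^2(U)$. Its traction on $\partial B$ is normal, say $\phi\bn$.

\emph{Step 3: moment conditions.} Expand $\bw_0$ about the origin in a shell adjacent to $\partial B$. The field $\bs_0$ is the gradient of a Newtonian potential of point charges. So for each homogeneous harmonic polynomial $P$ of degree $l\ge1$,
\begin{equation}\label{mult}
\int_{\partial B}\Phi_l^-P=-\frac{|\partial B|}{2l+d-2}\sum_jc_jP(y_j).
\end{equation}
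By \eqref{refl}, $\Phi_1^-=0$. Hence $\sum_j c_jP(y_j)=0$ for $P=x_i$.

The quadratic conditions come from the ellipsoid. Let $\chi$ be a smooth cutoff equal to $1$ near $\partial B$ and to $0$ near $K$. If $\br$ is rigid, then $\br\cdot\bn$ is a spherical harmonic of degree one on each cavity of $\Omega_\delta$. By \eqref{phi}, the normal traction of $\bw_\delta$ has no such component there. So $e(\bw_\delta,(1-\chi)\br)=0$, and therefore $e(\bw_\delta,\chi\br)=0$.

For $i\ne k$, the field $x_k\be_i-x_i\be_k$ is rigid, and $a_kx_k\be_i-a_ix_i\be_k$ is tangent to $\partial D_\delta$. After multiplication by $\chi$, both are $e$-orthogonal to $\bw_\delta$. Since $a_i\neq a_k$, it follows that $e(\bw_\delta,\chi x_k\be_i)=0$. In the limit, $\langle\phi,x_ix_k\rangle_{\partial B}=0$. By \eqref{phi} and \eqref{mult}, $\sum_jc_jP(y_j)=0$ for $P=x_ix_k$.

Now \eqref{points} gives $\bs_0=0$, so $\bw_0$ is harmonic in $B$. By \eqref{refl}, only its terms with $l=1$ survive. These are a constant and a linear field tangent to spheres, so $\bw_0$ is rigid. Being orthogonal to $\cR$ on $U$, it vanishes, which is a contradiction. The claim follows, and Theorem~\ref{thm:index} gives $\df\Omega_\delta=\max\{0,b-N\}$.

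\emph{Step 4: genericity.} Fix such an $\Omega_\delta$, and let $\mathcal E$ be the connected set of smooth embeddings of $\overline{\Omega}_\delta$ isotopic to the inclusion. By the smooth Schoenflies theorem in dimensions two and three and the disc theorem, their images exhaust $\mathcal B_b$. Let $\mathcal G\subset\mathcal E$ be the nonempty set on which $\dim\ker L_F$ takes its least possible value $\max\{b,N\}$. It is open, by Lemma~\ref{lem:L} and upper semicontinuity of the kernel dimension.

Let $F\in\overline{\mathcal G}$. Take a convex neighbourhood $\mathcal O\subset\mathcal E$ of $F$, and take $F_0\in\mathcal O\cap\mathcal G$. Along the segment from $F_0$ to any $F_1\in\mathcal O$, the operators $L^*L$ form an analytic Fredholm family. The kernel dimension of such a family equals its minimum outside a discrete set \cite[\S XI.8]{GGK}. Hence $F_1\in\overline{\mathcal G}$. So $\overline{\mathcal G}$ is open and closed, and it equals $\mathcal E$.
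\end{proof}

\section{Examples}\label{sec:ex}

\subsection{An exceptional clamping of the cube}
By Proposition~\ref{prop:upright}, a cube clamped on its whole base has defect zero. This can change when only part of the base is clamped.

\begin{proposition}\label{prop:cube}
Let $\Omega=(-1,1)^2\times(0,2)$. The open base contains a compact set $\Gamma_d$, with nonempty interior, for which $\df\Omega\ge1$.
\end{proposition}
\begin{proof}
Put $\varphi=\frac14-x^2-y^2$, and let $K=\{z=0,\ \varphi\ge0\}$. Let $\theta$ minimize $\int_\Omega|\nabla\theta|^2$ among the $H^1$ functions that vanish on the lateral faces and satisfy $\theta\ge\varphi$ on the base. Then $\theta$ is harmonic and nonnegative. Solutions of this Signorini problem are continuous and of class $H^2$, locally up to the open base \cite[Chapter~9]{PSU}.

Let $\Gamma_d=\{z=0,\ \theta=\varphi\}\subset K$ be the contact set. We have $\theta_z=0$ on the top, and on the base outside $\Gamma_d$. By odd and even reflections, $\theta$ is smooth on $\overline\Omega\setminus K$. Hence $\theta\in H^2(\Omega)$.

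Let $\ell(x,y)$ be the tangent plane of $\varphi$ at a point so close to the origin that $\ell>0$ on $\overline\Omega$. Then $\min(\theta,\ell)$ is admissible, so $(\nabla\theta,\nabla(\theta-\ell)^+)\le0$. Also $(\nabla\ell,\nabla(\theta-\ell)^+)=0$, since $\nabla\ell$ is constant and horizontal. Hence $\theta\le\ell$, and the point of tangency lies in $\Gamma_d$. So $\Gamma_d$ has nonempty interior.

Set
\[
\bw=\bigl(\partial_y(\theta-\varphi),\,-\partial_x(\theta-\varphi),\,0\bigr).
\]
This $H^1$ field is harmonic and divergence-free, and it vanishes almost everywhere on $\Gamma_d$. It is nonzero, because $\theta-\varphi$ is not constant on the base. The contribution of $\varphi$ is a rigid rotation, so
\[
2\epsilon_{12}(\bw)=\theta_{yy}-\theta_{xx},\qquad 2\epsilon_{13}(\bw)=\theta_{yz},\qquad 2\epsilon_{23}(\bw)=-\theta_{xz}.
\]
The boundary conditions and the harmonicity of $\theta$ show that the tangential traction vanishes on $\Gamma\setminus K$.

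It remains to check that $e(\bw,\bv)=0$ for $\bv\in\bV_\tau$ supported near $K$. Put $J_i(f,v)=\int_\Omega(\partial_if\,\partial_zv-\partial_zf\,\partial_iv)$. By \eqref{id1} and horizontal integration by parts,
\[
2e(\bw,\bv)=J_2(f,v_1)-J_1(f,v_2),
\]
where $f$ is $\theta_z$ cut off outside the support of $\bv$. For $H^1$ functions supported near $K$, the value $J_i(f,v)$ depends only on their traces on the base. Here the traces of $f$ and $v=v_k$ have product zero. They are therefore unchanged if we replace $f$ and $v$ by
\[
\operatorname{sgn}(f)(|f|-|v|)^+\qquad\text{and}\qquad\operatorname{sgn}(v)(|v|-|f|)^+ .
\]
These $H^1$ functions have product zero in $\Omega$, so almost everywhere one of their gradients vanishes. Thus both terms are zero, and $\bw\in\cW$.
\end{proof}

\subsection{Shells and plane bodies}
For a free concentric spherical shell, \eqref{refl} holds at two different radii. This forces $\cW=\cR\oplus\operatorname{span}\{x/|x|^d\}$. The defect is one, so Theorem~\ref{thm:generic} does not extend to all of $\mathcal B_b$. The obstruction says that no source can change, to first order, the ratio of the cavity volume to the total volume.

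In the plane, the attainable shapes can be described completely. The use of conformal maps here follows the idea of \cite{Russell}, and we make no claim of novelty for the case $b=0$.

\begin{proposition}\label{prop:plane}
Assume \textup{(F)} and $d=2$. Then $\overline{\cA}$ is the closed span of the normal traces of holomorphic $H^1$ fields and of translations of the individual boundary curves.

If $b=0$, then $\df\Omega=0$. If $b=1$, let $U$ be the harmonic function equal to $0$ on $\Gamma_0$ and to $1$ on $\Gamma_1$. Then $\df\Omega=1$ if $\int_{\Gamma_1}|\nabla U|^2\bn=0$, and $\df\Omega=0$ otherwise.
\end{proposition}
\begin{proof}
Identify $\R^2$ with $\mathbb C$. We compare annihilators. A harmonic divergence-free plane field has constant curl, so modulo $\cR$ it equals $\overline f$ with $f$ holomorphic. Moreover $e(\overline f,\bv)=2\operatorname{Re}\int_\Omega f'\,\bar\partial\bv$. The annihilator of $\cA$ thus consists of the functionals $\operatorname{Re}\int_\Omega\psi\,\bar\partial\bv$ that vanish on $\bV_\tau$, where $\psi\in L^2$ is holomorphic and has zero periods.

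On the other hand, $\bar\partial:H^1\to L^2$ is onto. So a functional on $\bV$ vanishes on holomorphic fields exactly when it has this form with some $\psi\in L^2$. If it vanishes on $\bV_\tau$, then $\psi$ is holomorphic. By Stokes' formula, it then vanishes on the fields that are constant near each $\Gamma_j$ exactly when the periods of $\psi$ vanish. This proves the first assertion.

For $b\le1$, let $\Phi$ map $\Omega$ conformally onto the unit disk or a round annulus centred at $0$. Push-forward by $\Phi$ preserves holomorphic fields and multiplies normal traces by $|\Phi'|$. On the model domain, the field $\zeta h(\zeta)$ has normal trace $\pm|\zeta|\operatorname{Re}h$. The boundary values of $\operatorname{Re}h$ are arbitrary on the disk. On the annulus they are subject only to having equal means on the two circles.

Since $|\Phi'/\Phi|$ is a constant multiple of $|\nabla U|$, this last condition reads $\int_\Gamma|\nabla U|^2\,\bv\cdot\bn=0$. It also holds for translations of the hole exactly when $\int_{\Gamma_1}|\nabla U|^2\bn=0$.
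\end{proof}

\section{Conclusions}
In the linear Biot model with constant coefficients, the obstructions to shaping a body by fluid sources are purely geometric. Among partly clamped polygons and non-upright polyhedra, only gables have an obstruction: the faces of the two slopes must sweep equal volumes. A smooth free body has obstructions as soon as it has four holes in the plane or seven cavities in space, and both numbers are sharp.

Two questions remain open. We have not classified the upright polyhedra with positive defect, and Proposition~\ref{prop:cube} shows that a free boundary problem is involved. We also do not know whether the lower bound of Theorem~\ref{thm:index} is generically attained by solids with handles.

\begin{thebibliography}{99}

\bibitem{Biot} M.~A. Biot, \emph{General theory of three-dimensional consolidation}, J. Appl. Phys. \textbf{12} (1941), 155--164.

\bibitem{BS} L.~Bociu and S.~Strikwerda, \emph{Optimal control in poroelasticity}, Appl. Anal. \textbf{101} (2022), 1774--1796.

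\bibitem{Dafermos} C.~M. Dafermos, \emph{On the existence and the asymptotic stability of solutions to the equations of linear thermoelasticity}, Arch. Rational Mech. Anal. \textbf{29} (1968), 241--271.

\bibitem{GGK} I.~Gohberg, S.~Goldberg, and M.~A. Kaashoek, \emph{Classes of linear operators, Vol.~I}, Birkh\"auser, 1990.

\bibitem{Grisvard} P.~Grisvard, \emph{Elliptic problems in nonsmooth domains}, Pitman, 1985.

\bibitem{GMV} T.~Gudi, D.~Mora, and N.~Verma, \emph{Virtual element approximations for distributed or Neumann boundary optimal control problems governed by poroelasticity equation}, arXiv:2608.22107, 2026.

\bibitem{HA} R.~T. Haftka and H.~M. Adelman, \emph{An analytical investigation of shape control of large space structures by applied temperatures}, AIAA J. \textbf{23} (1985), 450--457.

\bibitem{Irschik} H.~Irschik, \emph{A review on static and dynamic shape control of structures by piezoelectric actuation}, Eng. Struct. \textbf{24} (2002), 5--11.

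\bibitem{KLS} A.~Khan, J.~J. Lee, and H.~Singh, \emph{Distributed optimal control problems governed by poroelasticity equations}, arXiv:2605.30839, 2026.

\bibitem{Lamb} H.~Lamb, \emph{Hydrodynamics}, 6th ed., Cambridge University Press, 1932.

\bibitem{Lee} J.~J. Lee, \emph{Locking-free numerical methods for poroelasticity optimal control problems with minimal regularities}, arXiv:2611.22585, 2026.

\bibitem{LZ} J.-L. Lions and E.~Zuazua, \emph{A generic uniqueness result for the Stokes system and its control theoretical consequences}, Partial differential equations and applications, Lecture Notes in Pure and Appl. Math., vol.~177, Dekker, 1996, pp.~221--235.

\bibitem{PSU} A.~Petrosyan, H.~Shahgholian, and N.~Uraltseva, \emph{Regularity of free boundaries in obstacle-type problems}, Grad. Stud. Math., vol.~136, Amer. Math. Soc., 2012.

\bibitem{Russell} D.~L. Russell, article on normal boundary component controllability of plane elastic bodies under volume actuation, J. Global Optim., doi:10.1007/s10898-006-9116-y. Our description follows the published abstract; the author attribution is from memory.

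\bibitem{Showalter} R.~E. Showalter, \emph{Diffusion in poro-elastic media}, J. Math. Anal. Appl. \textbf{251} (2000), 310--340.

\end{thebibliography}
\end{document}
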